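\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal exponential rates of consistency in the\\ non-parametric generalised newsvendor model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalised newsvendor model, shortage and excess are penalised through a power $m\geq2$. Ghosh and Mukhoti showed that the optimal order quantity has a strongly consistent non-parametric estimator. We determine how fast such consistency can be, assuming only that the expected cost is finite. A new estimating equation gives an order whose cost exceeds $1+\eps$ times the optimum with probability at most $2e^{-nI_*}$, for every sample size $n$ and every demand distribution. We give a formula for $I_*$ and prove that no estimator has a larger exponent, which yields the sample complexity with its exact leading constant. The same estimator attains a local exponent at each distribution, and for $m\geq3$ we find its leading term as $\eps\to0$. We also characterise all lower semicontinuous exponent functions that any estimator can attain. For unequal severities, uniform guarantees are impossible, and exponential convergence at every distribution is possible exactly when excess is the more severe loss.
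\end{abstract}

\section{Introduction}
A newsvendor places an order before seeing the demand and pays for the resulting shortage or excess. For critical perishable goods these penalties may grow faster than linearly. \citet{gm} raise both to a power $m$, called the severity, which gives the symmetric generalised newsvendor (SyGen-NV) problem. They estimate the optimal order quantity by solving the sample first order condition, that is, by sample average approximation (SAA). Their main result (Theorem 3.6) is strong consistency for continuous, compactly supported demand, under uniqueness assumptions. It gives no rate. They leave estimation under unequal severities open.

The optimal order is an $L^m$-quantile of the demand \citep{chen96,bellini}. For a fixed distribution, consistency and asymptotic normality of SAA follow from the theory of convex M-estimators \citep{niemiro,hk}. In inventory theory, a distribution free guarantee usually asks for a cost within a factor $1+\eps$ of the optimum with probability $1-\delta$. \citet{levi} and \citet{chenma} give such guarantees for linear costs, and \citet{bm} find the exact minimax expected regret for those costs.

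For non-linear costs, the sharpest results known to us require equal unit costs of shortage and excess. The case $m=2$ is then mean estimation, where sharp constants are due to \citet{catoni} and \citet{lv}; see also \citet{vpz}. We claim nothing new for that case. For $m>2$ the problem is that of power means. \citet{css} showed that order $\eps^{1-m}$ observations are needed, and \citet{wy} showed that $O(\eps^{1-m}\log\frac{1}{\eps\delta}\log\frac1\delta)$ suffice, in any dimension.

Our method belongs to the large deviation approach to estimation. \citet{ko} used empirical likelihood to obtain asymptotically minimax error exponents in moment condition models, and our estimator follows their idea. \citet{vek} and \citet{sks} study large deviation optimality of data-driven decisions. For finitely many hypotheses, \citet{tuncel} describes the attainable error exponents, building on \citet{hoeffding}. \citet{pl} obtain the regret exponent of finite decision problems as a Chernoff information between incompatible states. We also use a duality of \citet{ht} and an inequality of \citet{ming}.

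This paper makes three contributions. First, for every severity $m\geq2$ and every cost ratio, we replace strong consistency by a finite sample exponential bound that holds for all demand distributions of finite cost and has the best possible exponent (Theorem~\ref{main}). This determines the sample complexity with its leading constant. The worst case error probability of SAA, in contrast, decays at best polynomially. Secondly, we go beyond the worst case. The same estimator attains a local exponent at every distribution, which we evaluate in Theorem~\ref{value}, and Theorem~\ref{all} characterises the exponents that can be attained at all distributions simultaneously. Thirdly, we use this characterisation to decide when exponential consistency is possible under unequal severities (Theorem~\ref{asym}).

\section{Symmetric Generalised Newsvendor Problem and its Exponents}
Let $m\geq2$ be an integer, let $C_e,C_s>0$ be the unit costs of excess and shortage, and put $\lambda=C_e/C_s$. An order $Q\geq0$ against a demand $X\geq0$ costs $\ell(X-Q)$, where
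\[
\ell(u)=C_s\max(u,0)^m+C_e\max(-u,0)^m .
\]
Let $\G$ be the set of all distributions on $[0,\infty)$ with finite $m$th moment, equipped with the Wasserstein distance $d_m$ of order $m$. The map $G\mapsto E_Gf$ is continuous for every continuous $f=O(1+x^m)$. The expected cost $\varphi_G(Q)=E_G\ell(X-Q)$ is strictly convex. It has a unique minimiser $Q^*$, which satisfies $E_G\ell'(X-Q^*)=0$, and we write $\varphi_G^*$ for its minimum.

Fix $\eps>0$ and put $c=1+\eps$. The $\eps$-optimal orders form an interval
\[
\U(G)=\{Q\geq0:\varphi_G(Q)\leq c\varphi_G^*\}=[Q_-(G),Q_+(G)].
\]
An estimator \emph{fails} at $G$ if it lies outside $\U(G)$. Two distributions \emph{conflict} if their intervals are disjoint. To compare two orders, let
\[
W_{Q,R}(x)=c\,\ell(x-R)-\ell(x-Q).
\]
Convexity of $\varphi_G$ gives, for $Q\geq0$,
\begin{equation}\label{side}
\begin{aligned}
Q>Q_+(G)&\iff E_GW_{Q,R}<0\text{ for some }R\in[0,Q),\\
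Q<Q_-(G)&\iff E_GW_{Q,R}<0\text{ for some }R>Q.
\end{aligned}
\end{equation}
In particular, conflict persists under small perturbations in $\G$. For $R\neq Q$, the function $W_{Q,R}$ is negative at $x=R$ and tends to $+\infty$ as $|x|\to\infty$. Thus it is bounded below although demand is unbounded, and this is what makes exponential rates possible. Differentiation shows that for $R>Q$,
\begin{equation}\label{min}
\min_{x\in\mathbb R}W_{Q,R}(x)=-\frac{C_s|R-Q|^m}{\omega},\qquad \omega=\bigl(1-c^{-1/(m-1)}\bigr)^{m-1},
\end{equation}
with the minimum at $x=Q+(R-Q)\omega^{-1/(m-1)}$. For $R<Q$, replace $C_s$ by $C_e$. Note that $\omega\sim(\eps/(m-1))^{m-1}$ as $\eps\to0$.

Write $D(P\|G)$ for the Kullback--Leibler divergence and
\[
\Ch(G,H)=\sup_{0<\beta<1}\Bigl\{-\log\int (dG)^\beta(dH)^{1-\beta}\Bigr\}
\]
for the Chernoff information. By Jensen's inequality, every distribution $P$ satisfies
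\begin{equation}\label{jensen}
\Ch(G,H)\leq\max\{D(P\|G),D(P\|H)\}.
\end{equation}
The \emph{global} and \emph{local exponents} are
\begin{align*}
I_*&=\inf\{\Ch(H,H'):H,H'\in\G\text{ conflict}\},\\
I(G)&=\sup_V\ \inf\{\Ch(H,H'):H\in V\text{ and }H'\in\G\text{ conflict}\},
\end{align*}
where $V$ runs over the open neighbourhoods of $G$. Clearly $I(G)\geq I_*$, and $I(\cdot)$ is lower semicontinuous.

The following lemma is a form of the duality of \citet{ht}. We include its short proof.

\begin{lemma}\label{dual}
Let $Z\geq-1$ be a function with $Z(x_0)=-1$ for some $x_0$. For a finitely supported $P$, put $L(P,Z)=\max_{0\leq\theta\leq1}E_P\log(1+\theta Z)$. Then
\[
L(P,Z)=\inf\{D(P\|H):E_HZ<0\},
\]
and the infimum may be restricted to finitely supported $H$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $E_P\log(1+\theta Z)\leq D(P\|H)+\log E_H(1+\theta Z)$, which proves one direction. For the other, let $\theta$ be a maximiser and $d=E_P[Z/(1+\theta Z)]$. Optimality gives $\theta d\geq0$ and $(1-\theta)d\leq0$. Hence $H=P/(1+\theta Z)+\theta d\,\delta_{x_0}$ is a probability distribution with $E_HZ=(1-\theta)d\leq0$ and $D(P\|H)\leq L(P,Z)$. Mixing $H$ with an arbitrarily small mass at $x_0$ makes the expectation negative.
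\end{proof}

To evaluate the exponents, define
\begin{gather*}
\kappa_*=\inf_{u\in\mathbb R}\min\Bigl\{\frac{\ell(u-1)-\ell(u)+\ell'(u)}{C_s},\ \frac{\ell(u+1)-\ell(u)-\ell'(u)}{C_e}\Bigr\},\\
\kappa(G)=\inf_{t>0}\frac{\varphi_G(Q^*+t)-\varphi_G^*}{C_s\,t^m}.
\end{gather*}
The numerators in $\kappa_*$ are continuous, positive and bounded away from zero at infinity, so $\kappa_*>0$. Scaling and taking expectations gives
\begin{equation}\label{growth}
\varphi_G(Q)-\varphi_G^*\geq\kappa_*\min(C_e,C_s)\,|Q-Q^*|^m .
\end{equation}

\begin{theorem}\label{value}
The exponents of the SyGen-NV problem have the following values.
\begin{itemize}
\item[I.] With $z_1=\omega W_{q,0}/(C_eq^m)$ and $z_2=\omega W_{q,1}/(C_s(1-q)^m)$,
\[
I_*=\inf_{0<q<1}\ \sup_{\substack{0\leq\beta\leq1\\0\leq\theta_1,\theta_2<1}}\ \inf_{x\in\mathbb R}
\bigl\{\beta\log(1+\theta_1z_1(x))+(1-\beta)\log(1+\theta_2z_2(x))\bigr\}.
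\]
\item[II.] For every $\eps>0$,
\[
I_*\geq\frac{y}{2(1+\sqrt y)^2},\qquad\text{where } y=\kappa_*\Bigl(\frac{\eps}{(m-1)(1+\eps)}\Bigr)^{m-1}.
\]
\item[III.] If $m=2$, then $I_*\sim\frac12\min(\lambda,1/\lambda)\,\eps$ as $\eps\to0$.
\item[IV.] If $m\geq3$ and $G$ is not a point mass, then $I(G)\sim\kappa(G)\,(\eps/(m-1))^{m-1}$ as $\eps\to0$. Moreover, all limit points of $I_*/\omega$ lie in $[\kappa_*/2,\kappa_*]$.
\end{itemize}
\end{theorem}
\begin{proof}
If $G$ and $H$ conflict, with $\U(G)$ on the left, then Eq.~\ref{side} gives $R_1<Q<R_2$ such that
\begin{equation}\label{triple}
E_GW_{Q,R_1}<0,\qquad E_HW_{Q,R_2}<0.
\end{equation}
These inequalities and $\Ch(G,H)$ are invariant under increasing affine changes of variable on $\mathbb R$.

\emph{Part I.} Normalise $(R_1,Q,R_2)=(0,q,1)$. If the innermost infimum equals $v>0$ for some $(\beta,\theta_1,\theta_2)$, then $0<\beta<1$, and H\"older's inequality gives
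\[
e^v\int(dG)^\beta(dH)^{1-\beta}\leq[E_G(1+\theta_1z_1)]^\beta[E_H(1+\theta_2z_2)]^{1-\beta}\leq1 .
\]
So $I_*$ is at least the stated value.

Conversely, fix $q$ and $\eta\in(0,1)$, and let $v$ be the value of the supremum. Restrict to $\theta_i\leq1-\eta$. In the variables $(\beta,\beta\theta_1,(1-\beta)\theta_2)$, the expression in braces is continuous and concave on a compact convex set. Its expectation under a finitely supported $P$ is affine in $P$. For such a function, the maximum over the compact set and the infimum over $P$ may be interchanged \citep{fan}. Hence some $P$ makes the expectation at most $v+\eta$ for all the restricted parameters. Take $\beta=1$ and $\beta=0$, and use $\log(1+(1-\eta)z)\geq(1-\eta)\log(1+z)$. This gives $L(P,z_i)\leq(v+\eta)/(1-\eta)$ for $i=1,2$. By Eq.~\ref{min}, each $z_i$ has minimum $-1$. Lemma~\ref{dual} and Eq.~\ref{jensen} now give finitely supported $G,H$ that satisfy Eq.~\ref{triple} and $\Ch(G,H)\leq(v+\eta)/(1-\eta)+\eta$. After a translation they belong to $\G$ and conflict. Let $\eta\to0$.

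\emph{Part II.} Put $\gamma=\eps/c$. Normalise $(R_1,Q,R_2)=(-s,0,t)$ with $s=\gamma\sigma$, $t=\gamma\tau$ and $\sigma+\tau=1$. Using square brackets for divided differences, we have
\[
\frac{W_{0,-s}}{cs}=A+D_1,\qquad \frac{W_{0,t}}{ct}=B+D_2,\qquad A=\frac\ell\sigma+\ell',\qquad B=\frac\ell\tau-\ell',
\]
where $D_1=\ell[x,x+s]-\ell'(x)\geq0$ and $D_2=\ell'(x)-\ell[x-t,x]\geq0$. Let $M=\max(C_s\tau^{m-2},C_e\sigma^{m-2})$ and $\theta=1/((m-1)^{m-1}M)$. We claim that for all $x$,
\begin{equation}\label{two}
\theta(D_1+D_2)\geq y,\qquad (1+\theta A)(1+\theta B)\geq1 .
\end{equation}

Since $D_1+D_2=\gamma\,\ell[x-t,x,x+s]$, the first claim says that $\ell[x-t,x,x+s]\geq\kappa_*\gamma^{m-2}M$. For $m=2$ this holds because $\kappa_*M=\min(C_e,C_s)\leq\ell''/2$. For $m\geq3$, recall that $\ell[x_1,x_2,x_3]$ is the average of $\frac12\ell''(\sum u_ix_i)$ over the simplex of weights $u_i$. As $\ell''$ is convex, this is a symmetric convex function of the $x_i$. Therefore
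\[
\ell[x-t,x,x+s]\geq\ell[x-t,x+s/2,x+s/2]\geq\kappa_*C_s\,t^{m-2}.
\]
Averaging the first two arguments instead gives the bound $\kappa_*C_es^{m-2}$, and the first claim follows.

For the second claim, by symmetry let $x\geq0$. Then
\[
(1+\theta A)(1+\theta B)-1=\frac{\theta C_sx^m}{\sigma\tau}\bigl\{1-\theta C_sx^{m-2}(x+m\sigma)(m\tau-x)\bigr\}.
\]
This is non-negative for $x\geq m\tau$. Otherwise $\xi=x+m\sigma\leq m$ and $x\leq\tau\xi$, so
\[
x^{m-2}(x+m\sigma)(m\tau-x)\leq\tau^{m-2}\xi^{m-1}(m-\xi)\leq\tau^{m-2}(m-1)^{m-1}.
\]
This proves Eq.~\ref{two}. Both factors there are positive, since one of $A,B$ is non-negative.

With $k=\sqrt y$, the Cauchy--Schwarz inequality and Eq.~\ref{two} give
\[
\sqrt{(1+\theta A+k+\theta D_1)(1+\theta B+k+\theta D_2)}\geq1+\sqrt{k^2+ky}=1+k\sqrt{1+k}.
\]
By Eq.~\ref{triple}, the two factors have means at most $1+k$ under $G$ and $H$ respectively. A second use of Cauchy--Schwarz yields $\int\sqrt{dG\,dH}\leq(1+k)/(1+k\sqrt{1+k})$. Hence
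\[
\Ch(G,H)\geq1-\int\sqrt{dG\,dH}\geq\frac{k^2}{(1+\sqrt{1+k})(1+k\sqrt{1+k})}\geq\frac{k^2}{2(1+k)^2}.
\]

\emph{Part III.} Here $\kappa_*=\min(\lambda,1/\lambda)$, so Part II gives the lower bound. For Bernoulli$(p)$ demand, put $v=C_sp/(C_sp+C_e(1-p))$. On $[0,1]$ the cost is proportional to $(Q-v)^2+v(1-v)$, so $Q_\pm=v\pm\sqrt{\eps v(1-v)}$ for small $\eps$. Since $dv/dp=v(1-v)/(p(1-p))$, the parameters $p\pm d$ conflict for some $d\sim p(1-p)\sqrt{\eps/(v(1-v))}$. Eq.~\ref{jensen} with $P=\text{Bernoulli}(p)$ bounds their Chernoff information by
\[
(1+o(1))\frac{d^2}{2p(1-p)}=(1+o(1))\,\eps\,\frac{(C_sp+C_e(1-p))^2}{2C_sC_e}.
\]
Now let $p$ tend to $0$ or to $1$.

\emph{Part IV, upper bound.} Fix $0<d<t$ and let $W=W_{Q^*+d,Q^*+t}$, with minimiser $x_0$. Put $p=\omega E_GW/(C_s(t-d)^m)$ and $H=(1-p)G+p\delta_{x_0}$. For small $\eps$ we have $0<p<1$ and $Q_+(G)<Q^*+d$. Also $E_HW<0$ by Eq.~\ref{min}. Thus $G$ and $H$ conflict, and $I(G)\leq D(G\|H)\leq-\log(1-p)$. Let $\eps\to0$, then $d\to0$, and minimise over $t$. This gives $\limsup I(G)/\omega\leq\kappa(G)$.

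\emph{Part IV, lower bound.} Fix $\eta\in(0,1)$ and put $a=(1-\eta)/\eta$. For $t\geq-Q^*$ define
\[
W_t=W_{Q^*,Q^*+t},\qquad Y_t=(1-\eta)\kappa(G)\,\omega\,W_t/E_GW_t,\qquad F_t=(1+Y_t)^{-a}.
\]
Below, $K$ denotes constants independent of $t$, $x$ and $\eps\leq1$. Since $\varphi_G^*>0$ and $\varphi_G''(Q^*)>0$, Eq.~\ref{growth} gives $E_GW_t\geq(\eps+t^2+|t|^m)/K$. Also $|W_t(x)|\leq K\{\eps(1+x^m)+|t|(1+x^{m-1})+|t|^m\}$. Hence
\begin{equation}\label{env}
|Y_t(x)|\leq K\omega(1+x^m)+K\omega\eps^{-1/2}(1+x^{m-1}).
\end{equation}
For small $\eps$ we have $Y_t\geq-(1-\eta)$ on $[0,\infty)$. For $t>0$ this follows from Eq.~\ref{min} and the definition of $\kappa(G)$. For $t\leq0$ it follows from Eq.~\ref{env}, because $Y_t\geq0$ outside $[0,Q^*]$. Consequently
\[
F_t\leq1-aY_t+K\chi(Y_t),\qquad \chi(z)=\min(z^2,|z|).
\]
As $\chi(z+z')\leq4\chi(z)+4\chi(z')$, we may treat the two terms of Eq.~\ref{env} separately. The first contributes $o(\omega)$ to $E_G\chi(Y_t)$ by dominated convergence. Since $\chi(z)\leq|z|^{m/(m-1)}$, the second contributes at most $K(\omega\eps^{-1/2})^{m/(m-1)}$, which is $o(\omega)$ for $m\geq3$. Thus, for $H=G$,
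\begin{equation}\label{F}
\sup_tE_HF_t\leq1-a(1-\eta)\kappa(G)\omega+o(\omega).
\end{equation}
For fixed $\eps$, the $F_t$ are uniformly bounded, and uniformly Lipschitz on bounded sets. So $E_HF_t\to E_GF_t$ uniformly in $t$ as $H\to G$, and Eq.~\ref{F} holds throughout a neighbourhood $V$ of $G$ that depends on $\eps$.

Let $H\in V$, with $\eps$ small. Eq.~\ref{F} and Jensen's inequality give $E_HY_t>0$ for all $t$, so $Q^*\in\U(H)$. If $H'$ conflicts with $H$, then $Q^*\notin\U(H')$, so $E_{H'}Y_t<0$ for some $t$. By H\"older's inequality,
\[
\int(dH)^\eta(dH')^{1-\eta}\leq(E_HF_t)^\eta\,[E_{H'}(1+Y_t)]^{1-\eta}\leq(E_HF_t)^\eta .
\]
Hence $I(G)\geq(1-\eta)^2\kappa(G)\omega-o(\omega)$, and $\eta$ is arbitrary.

\emph{Part IV, global exponent.} The lower limit follows from Part II. For the upper limit, fix $u\neq0$. Let $X-Q^*$ equal $u$ with probability $1-p$ and $v$ with probability $p$, where $p\ell'(v)=-(1-p)\ell'(u)$ and $Q^*$ is large enough that $X\geq0$. Taking $t=1$ gives
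\[
C_s\kappa(G)\leq(1-p)\,\ell[u-1,u,u]+p\,\ell[v-1,v,v].
\]
The last term is $O(p|v|^{m-2})=O(p^{1/(m-1)})$ as $p\to0$. Since $I_*\leq I(G)$, we get $\limsup I_*/\omega\leq\inf_u\ell[u-1,u,u]/C_s$. The reflection $x\mapsto1-x$ in Part I shows that $I_*$ is unchanged when $C_e$ and $C_s$ are exchanged. This gives the other term of $\kappa_*$.
\end{proof}

\section{Non-parametric estimation at the optimal rate in SyGen-NV}
Let $X_1,\dots,X_n$ be a random sample from $G\in\G$, with empirical distribution $G_n$. For $Q\geq0$ define
\[
T_{1n}(Q)=\inf\{D(G_n\|H):Q_+(H)<Q\},\qquad T_{2n}(Q)=\inf\{D(G_n\|H):Q_-(H)>Q\},
\]
where $H\in\G$ and $\inf\emptyset=\infty$. The first statistic measures the evidence against $Q$ being too large, and the second the evidence against $Q$ being too small. Our estimating equation is $h_n(Q)=0$, with $h_n=T_{1n}-T_{2n}$. Its solution is understood as the point where the sign changes:
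\begin{equation}\label{est}
\tilde Q_n=\sup\{Q\geq0:h_n(Q)>0\}.
\end{equation}
This estimator depends only on the data, the costs and $\eps$.

\subsection{Properties of $T_{1n}$ and $T_{2n}$}
For $R\neq Q$ let $Z_{Q,R}=W_{Q,R}/|\min_{x\geq0}W_{Q,R}(x)|$.
\begin{enumerate}
\item[P1.] $T_{1n}(Q)=\inf_{0\leq R<Q}L(G_n,Z_{Q,R})$ and $T_{2n}(Q)=\inf_{R>Q}L(G_n,Z_{Q,R})$.
\item[P2.] $\max\{T_{1n}(Q),T_{2n}(Q)\}\geq I_*>0$ for every $Q$ and every sample.
\end{enumerate}
P1 follows from Eq.~\ref{side} and Lemma~\ref{dual}. It reduces each statistic to an optimisation over two real variables. For P2, any two distributions that are feasible in the respective infima conflict, so Eq.~\ref{jensen} and Theorem~\ref{value}(II) apply.

We shall use the following inequality, which was conjectured by \citet{wz}.

\begin{theorem}[\textbf{\citealp{ming}, Theorem 3.3}]\label{wzthm}
If $Y_1,\dots,Y_n$ are independent non-negative random variables with means at most $1$, then for all $x>0$,
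\[
P\Bigl(\max_{0\leq\theta\leq1}\prod_{i=1}^n(1-\theta+\theta Y_i)\geq x\Bigr)\leq\frac1x .
\]
\end{theorem}

The local results rest on the next lemma. It extends the method of types to demand with only $m$ moments, by discounting each large observation according to its size.

\begin{lemma}\label{approx}
Suppose $G\in\G$ is not a point mass. Let $V$ be an open neighbourhood of $G$ and let $\rho>0$. Outside an event of probability at most $e^{-n\rho+o(n)}$, there is an $H\in V$ with $D(G_n\|H)<\rho$ and $Q_+(H)<Q_+(G)$. If $Q_-(G)>0$, the same holds with the last condition replaced by $Q_-(H)>Q_-(G)$.
\end{lemma}
\begin{proof}
Let $Q$ be the relevant endpoint of $\U(G)$ and $Z=Z_{Q,Q^*}$, with minimiser $x_0$. Then $E_GZ=0$. Fix $\eta\in(0,1)$, and choose $b\in(0,\eta)$ with $(1-b)G+b\delta_{x_0}\in V$. There is a $\zeta>0$ such that, whenever $d_m(H_0,G)^m\leq2\zeta$, the mixture $H=(1-b)H_0+b\delta_{x_0}$ lies in $V$ and has $E_HZ<0$. By Eq.~\ref{side}, such an $H$ satisfies the endpoint condition. We now build $H_0$ from the sample.

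Choose $a\in(0,\eta)$ with $a(1+E_GX^m)\leq\zeta$, and then $M\geq1$ with $E_G[X^m;X>M]\leq a\eta$. Divide $[0,M]$ into intervals $B_1,\dots,B_K$ of length at most $\zeta^{1/m}$, and let $n_k$ be the number of observations in $B_k$. Obtain $G'$ from $G$ by spreading the mass $G(B_k)$ equally over those observations whenever $n_k>0$. Let $\mu$ put mass $1/(nX_i^m)$ on each $X_i>M$ and its remaining mass at $0$. Its $m$th moment is at most $1$. Therefore $H_0=(1-a)G'+a\mu$ satisfies $d_m(H_0,G)^m\leq\zeta+a(1+E_GX^m)\leq2\zeta$.

With $N=\sum_kn_k$, we have
\[
e^{nD(G_n\|H_0)}\leq(1-a)^{-N}\prod_{k:\,n_k>0}\Bigl(\frac{n_k}{nG(B_k)}\Bigr)^{n_k}\prod_{i:\,X_i>M}\frac{X_i^m}{a}.
\]
Take expectations, summing over the set of indices with $X_i>M$ and over the counts $n_k$. There are at most $(n+1)^K$ count vectors, and each satisfies $\binom{N}{n_1,\dots,n_K}\prod_k(n_k/n)^{n_k}\leq1$. Hence
\[
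E_G\,e^{nD(G_n\|H)}\leq(1-b)^{-n}(n+1)^K\Bigl(\frac1{1-a}+\eta\Bigr)^n .
\]
Apply Markov's inequality and let $\eta\to0$.
\end{proof}

\subsection{Properties of $h_n$}
\begin{enumerate}
\item[P3.] $h_n$ is non-increasing, $h_n(0)=\infty$, and $\tilde Q_n$ is measurable.
\item[P4.] $\tilde Q_n\in\U(G_n)$ for every sample.
\end{enumerate}
The first two assertions of P3 are immediate from the definitions. By P1, each $T_{in}(Q)$ is an infimum of continuous functions of the sample. The supremum in Eq.~\ref{est} may be taken over rational $Q$, so $\tilde Q_n$ is measurable. For P4, take $H=G_n$ in the definitions. If $Q>Q_+(G_n)$, then $T_{1n}(Q)=0$. If $Q<Q_-(G_n)$, then $T_{2n}(Q)=0$, so $h_n(Q)>0$ by P2.

Thus the estimator always exists. By P4, for a fixed sample it tends as $\eps\to0$ to the minimiser $\hat Q_n$ of $\varphi_{G_n}$, which is the SAA estimator of \citet{gm}.

\subsection{Solution of the estimating equation}
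We now prove the main result.

\begin{theorem}\label{main}
Let $m\geq2$, $C_e,C_s>0$ and $\eps>0$.
\begin{itemize}
\item[I.] For every $G\in\G$ and every $n\geq1$,
\[
P_G\bigl(\tilde Q_n\notin\U(G)\bigr)\leq2e^{-nI_*},\qquad
P_G\bigl(\tilde Q_k\notin\U(G)\text{ for some }k\geq n\bigr)\leq2e^{1-nI_*}.
\]
\item[II.] For every $G\in\G$, $\ \limsup_n\frac1n\log P_G(\tilde Q_n\notin\U(G))\leq-I(G)$.
\item[III.] Every estimator $\bar Q_n$, randomised or not, satisfies
\[
\sup_{G\in\G}P_G\bigl(\bar Q_n\notin\U(G)\bigr)\geq\exp\bigl\{-nI_*-6[1+n(e^{I_*}-1)]^{2/3}\bigr\}.
\]
Further, let $\rho>I(G)$ and let $V$ be a neighbourhood of $G$. There are $H\in V$ and $H'\in\G$ such that, for all large $n$, every estimator fails at one of them with probability at least $e^{-n\rho}$.
\end{itemize}
\end{theorem}
\begin{proof}
If $G$ is a point mass, then $\tilde Q_n$ never fails, by P4. In Parts I and II we assume otherwise and write $Q_\pm=Q_\pm(G)$.

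\emph{Part I.} Put $Z=Z_{Q_+,Q^*}$ and $L_n=L(G_n,Z)$. If $\tilde Q_n>Q_+$, then $h_n(Q_+)>0$ by P3. By P1 and P2, this forces $L_n\geq T_{1n}(Q_+)\geq I_*$. The variables $1+Z(X_i)$ are non-negative with mean $1$. Theorem~\ref{wzthm} gives $P_G(nL_n\geq x)\leq e^{-x}$ for all real $x$, so $P_G(\tilde Q_n>Q_+)\leq e^{-nI_*}$.

The function $L(\cdot,Z)$ is convex, and $G_{k+1}$ is the average of its $k+1$ leave-one-out empirical distributions. Hence $(L_k)$ is a reverse submartingale for the exchangeable filtration. Doob's inequality gives
\[
P_G(L_k\geq I_*\text{ for some }k\geq n)\leq E_G\max(nL_n-nI_*+1,0)\leq e^{1-nI_*}.
\]
The event $\tilde Q_n<Q_-$ is empty if $Q_-=0$. Otherwise it implies $h_n(Q_-)\leq0$, hence $T_{2n}(Q_-)\geq I_*$, and the same argument applies to $Z_{Q_-,Q^*}$.

\emph{Part II.} Let $0<\rho<I(G)$. Choose an open $V\ni G$ such that every conflicting pair with a member in $V$ has Chernoff information at least $\rho$. Suppose there is an $H$ as in Lemma~\ref{approx}, so that $T_{1n}(Q_+)<\rho$. Any $H'$ with $Q_-(H')>Q_+$ conflicts with $H$, and Eq.~\ref{jensen} then forces $D(G_n\|H')\geq\rho$. Thus $T_{2n}(Q_+)\geq\rho$ and $\tilde Q_n\leq Q_+$. The lower endpoint is treated in the same way. The failure probability is therefore at most $e^{-n\rho+o(n)}$.

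\emph{Part III.} Take a conflicting pair $H,H'$. Mixing each with a small weight $\eta$ of the other preserves conflict and raises the Chernoff information by at most $-\log(1-\eta)$. We may therefore assume that $\Lambda=\log(dH/dH')$ is bounded. Then $J=\Ch(H,H')$ is attained at some $\beta\in(0,1)$, and by exchanging names we may take $\beta\leq1/2$. The distribution $dP=e^J(dH)^\beta(dH')^{1-\beta}$ satisfies
\[
E_P\Lambda=0,\qquad E_Pe^{(1-\beta)\Lambda}=E_Pe^{-\beta\Lambda}=e^J .
\]
Jensen's inequality gives $E_Pe^{\beta\Lambda}\leq e^J$. Since $z^2\leq2(\cosh z-1)$, it follows that $E_P(\beta\Lambda)^2\leq2(e^J-1)$.

Let $S=\sum_i\Lambda(X_i)$. The log likelihood ratios of $P^n$ to $H^n$ and to $(H')^n$ are $S_1=nJ-(1-\beta)S$ and $S_2=nJ+\beta S$. As $E_Pe^{-S_1}=1$, the negative part of $S_1$ has mean at most $1$, and its positive part has mean at most $nJ+1$. Put $u=1+n(e^J-1)$ and $t=4u^{2/3}$. The inequalities of Markov and Chebyshev give
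\[
P^n(S_1\leq nJ+t)\geq\frac{t-1}{nJ+t}\geq\frac35u^{-1/3},\qquad P^n(S_2>nJ+t)\leq\frac{2u}{t^2}=\frac18u^{-1/3}.
\]
Every order fails at $H$ or at $H'$. The larger of the two failure probabilities is therefore at least
\[
\frac12\int\min\{dH^n,d(H')^n\}\geq\frac{19}{80}u^{-1/3}e^{-nJ-t}\geq e^{-nJ-6u^{2/3}}.
\]
Letting $J\to I_*$ proves the first assertion. Choosing the pair with $H\in V$ and $J<\rho$ proves the second.
\end{proof}

The uniform lower bound also holds within the class of \citet{gm}. Indeed, the proof of Theorem~\ref{value}(I) approaches $I_*$ by finitely supported pairs. Add a small non-negative uniform noise to both members, and mix both with a small weight of one uniform distribution on a long interval $[0,M]$. The resulting distribution functions are continuous and strictly increasing on $[0,M]$. They still conflict, and their Chernoff information is no larger.

\begin{corollary}
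Let $N(\eps,\delta)$ be the least $n$ for which some estimator fails with probability at most $\delta\in(0,1)$ at every $G\in\G$. Whenever $I_*\leq1$,
\[
\bigl|I_*N(\eps,\delta)-\log(1/\delta)\bigr|\leq6\bigl(3+2\log(2/\delta)\bigr)^{2/3}.
\]
Thus $N(\eps,\delta)\sim\log(1/\delta)/I_*$ as $\delta\to0$, uniformly over such $\eps$, $m$ and $\lambda$.
\end{corollary}
\begin{proof}
Part I gives $I_*N\leq\log(2/\delta)+1$. Insert this and $e^{I_*}-1\leq2I_*$ in the error term of Part III.
\end{proof}

The next corollary is strong consistency, uniformly over $\G$ and with a rate.

\begin{corollary}
For $2^k\leq n<2^{k+1}$ and $k\geq2$, compute $\tilde Q_n$ with tolerance $\eps_n=(m-1)\{5\log k/(\kappa_*2^k)\}^{1/(m-1)}$. With probability tending to $1$ as $n_0\to\infty$, uniformly in $G\in\G$, all $n\geq n_0$ satisfy
\[
\varphi_G(\tilde Q_n)\leq(1+\eps_n)\varphi_G^*,\qquad|\tilde Q_n-Q^*|^m\leq\frac{\eps_n\varphi_G^*}{\kappa_*\min(C_e,C_s)}.
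\]
In particular, $\tilde Q_n\to Q^*$ almost surely for every $G\in\G$.
\end{corollary}
\begin{proof}
By Theorem~\ref{value}(II), the exponent on the $k$th block satisfies $2^kI_*\geq2\log k$ for large $k$. By Theorem~\ref{main}(I), a failure occurs in that block with probability at most $2e/k^2$. Sum over $k$ and use Eq.~\ref{growth}.
\end{proof}

The SAA estimator satisfies neither Part I nor Part II of Theorem~\ref{main}. If one observation equals $1$ and the others equal $0$, then $\hat Q_n=q_n=1/\{1+(\lambda(n-1))^{1/(m-1)}\}$. Take Bernoulli$(p)$ demand with $p/(1-p)=\lambda q_n^m/(2c)$. Then $\varphi_G(q_n)\geq2c\,\varphi_G(0)$, so $\hat Q_n$ fails with probability at least $np(1-p)^{n-1}$. This is of order $n^{-1/(m-1)}$. For a fixed $G$, the first order condition shows that a single observation above $Q_+\{1+(\lambda n)^{1/(m-1)}\}$ forces $\hat Q_n>Q_+$. For $m\geq3$, the exponent of SAA is therefore zero even at $Exp(1)$ demand.

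\subsection{Attainable exponents}
An estimator may favour some distributions at the expense of others. Call $r:\G\to[0,\infty]$ \emph{attainable} if one sequence of estimators $\bar Q_n$ satisfies
\[
\limsup_n\frac1n\log P_G\bigl(\bar Q_n\notin\U(G)\bigr)\leq-r(G)\qquad\text{for all }G\in\G .
\]
For lower semicontinuous $r$, the only obstructions come from pairs of distributions.

\begin{theorem}\label{all}
Every attainable $r$ satisfies the following condition.
\begin{itemize}
\item[(C)] For all conflicting $G,H\in\G$ and all distributions $P$, either $D(P\|G)\geq r(G)$ or $D(P\|H)\geq r(H)$.
\end{itemize}
Conversely, every lower semicontinuous $r$ that satisfies (C) is attainable.
\end{theorem}
\begin{proof}
Let $G,H$ conflict and let both divergences be finite. Under $P^n$, one of the events $\{\bar Q_n\notin\U(G)\}$ and $\{\bar Q_n\notin\U(H)\}$ has probability at least $1/2$. Suppose it is the first for infinitely many $n$. By the law of large numbers, for each $\eta>0$ we have $dP^n/dG^n\leq e^{n(D(P\|G)+\eta)}$ with $P^n$-probability tending to $1$. Along that subsequence, the failure probability at $G$ is eventually at least $\frac14e^{-n(D(P\|G)+\eta)}$. Hence $r(G)\leq D(P\|G)$.

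For the converse, let
\[
\mathcal H_n=\{H\in\G:D(G_n\|H)<r(H)\},\qquad\bar Q_n=\sup_{H\in\mathcal H_n}Q_-(H),
\]
with $\sup\emptyset=0$. By (C), the intervals $\U(H)$ for $H\in\mathcal H_n$ intersect pairwise. So $\bar Q_n$ lies in all of them.

To check measurability, suppose $H\in\mathcal H_n$ and $Q_-(H)>q\geq0$. Move the sample points slightly, and move the corresponding atoms of $H$ with them, splitting an atom equally among tied observations. This does not increase $D(G_n\|H)$. By lower semicontinuity and Eq.~\ref{side}, both strict inequalities persist. Hence $\{\bar Q_n>q\}$ is open.

Now let $0<\rho<r(G)$. If $G$ is a point mass, then $G\in\mathcal H_n$ and $\bar Q_n$ does not fail. Otherwise apply Lemma~\ref{approx} with $V=\{r>\rho\}$. The distributions it supplies belong to $\mathcal H_n$. So $\bar Q_n\in\U(G)$ outside an event of probability at most $e^{-n\rho+o(n)}$.
\end{proof}

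\section{Asymmetric Generalised Newsvendor Problem}
Let shortage and excess now have different positive integer severities $m_s$ and $m_e$, so that
\[
\ell(u)=C_s\max(u,0)^{m_s}+C_e\max(-u,0)^{m_e}.
\]
Define $\G$ with $m_s$ in place of $m$, and let $Q^*$ be any minimiser of $\varphi_G$. The cost is still convex, and $W_{Q,R}$ is continuous, is $O(1+x^{m_s})$ and tends to infinity with $x$. Hence Eq.~\ref{side}, Lemma~\ref{approx} and Theorem~\ref{all} hold with the same proofs.

\begin{theorem}\label{asym}
Let $m_s\neq m_e$ and $\eps>0$.
\begin{itemize}
\item[I.] For every $n$ and every estimator, $\sup_{G\in\G}P_G(\bar Q_n\notin\U(G))\geq1/2$.
\item[II.] If $m_s<m_e$, some sequence of estimators has exponentially decaying failure probability at every $G\in\G$.
\item[III.] If $m_s>m_e$, no sequence of estimators has this property.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Part I.} For $H=(1-p)\delta_0+p\delta_x$ we have $\varphi_H(0)=pC_sx^{m_s}$ and $\varphi_H(x)\leq C_ex^{m_e}$. For every $p\in(0,1)$, a large or small enough $x$ therefore makes $H$ conflict with $\delta_0$. The two failure probabilities sum to at least $(1-p)^n$. Let $p\to0$.

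\emph{Part II.} Suppose $G$ is not a point mass, and let $H_k\in\G$ converge weakly to $G$. We claim that $Q^*=Q^*(G)$ lies in $\U(H_k)$ for large $k$. Otherwise, along a subsequence, $E_{H_k}f_k<0$ for $f_k=W_{Q^*,R_k}/(1+R_k)^{m_e}$, with $R_k\to R\in[0,\infty]$.

For $R_k\leq Q^*$ we have $W_{Q^*,R_k}\geq-C_e(Q^*)^{m_e}$ on $[0,\infty)$. For $R_k>Q^*$ the excess terms make a non-negative contribution, and scaling the shortage terms gives $W_{Q^*,R_k}\geq-K(R_k-Q^*)^{m_s}$ for a constant $K$. Since $m_s<m_e$, the $f_k$ have a common lower bound. They converge locally uniformly to $W_{Q^*,R}/(1+R)^{m_e}$ if $R<\infty$, and to the constant $cC_e$ if $R=\infty$. Either limit has positive mean under $G$. This contradicts Fatou's lemma for weakly convergent measures and proves the claim.

If $I(G)=0$, there would be conflicting $H_k,H_k'$ with $H_k\to G$ and $\Ch(H_k,H_k')\to0$. Their total variation distance would tend to zero, so both sequences would converge weakly to $G$. By the claim, both intervals would eventually contain $Q^*$, which is impossible. Hence $I(G)>0$.

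The function $I(\cdot)$ is lower semicontinuous. It satisfies (C) by Eq.~\ref{jensen}, since $I(G)$ and $I(H)$ are both at most $\Ch(G,H)$ for a conflicting pair. By Theorem~\ref{all} it is attainable. To cover point masses, modify the estimator so that it returns the common value when all observations agree. Under any other distribution that event has exponentially small probability.

\emph{Part III.} Suppose an everywhere positive $r$ is attainable. Let $G$ have tail $P_G(X>x)=(1+x)^{-m_s-1}$, and put
\[
H=(1-p)G+p\,G(\,\cdot\mid x<X\leq2x),\qquad p=x^{-1/2}.
\]
As $x\to\infty$, we have $\varphi_H(Q_+(G))\geq pC_s(x-Q_+(G))^{m_s}$, while $\varphi_H(2x)=O(x^{m_e})$. By Eq.~\ref{side}, $G$ and $H$ conflict for large $x$. By convexity, $D(H\|G)\leq-p\log P_G(x<X\leq2x)\to0$. Thus $P=H$ violates (C) for large $x$.
\end{proof}

\section{Discussion}
In the SyGen-NV problem, strong consistency can be made uniform over all demand distributions of finite cost, with an exponential rate. The best uniform exponent is the least Chernoff information between two distributions that share no $\eps$-optimal order. One estimating equation attains it at every sample size, and also attains the local exponent $I(G)$ at every distribution. For unequal severities, uniformity is lost, and exponential consistency at every distribution survives only when excess is the more severe loss.

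Two questions remain. For $m\geq3$, Theorem~\ref{value} gives $I_*$ exactly through an optimisation in five real variables, but its explicit bounds for small $\eps$ differ by a factor of two. It would be useful to have a closed form for the leading constant, as we have for $I(G)$. Also, the bounds in Parts I and III of Theorem~\ref{main} differ by a subexponential factor, whose true order we have not determined.

\end{document}
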